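# S-DeCAF: Sketched Consensus-And-Factorization and the Optimal Rates of Decentralized Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Low-Rank Adaptation (DLoRA) is known to converge at rate $O(1/\sqrt{NT})$, for $N$ agents and $T$ rounds, when the adapters, the gradients and the data heterogeneity are all bounded. We determine what is possible without these hypotheses. Our algorithm, S-DeCAF, combines gossip on thin gradient sketches with a truncated singular value decomposition (TSVD). Under smoothness and bounded variance alone, it drives the squared tangent gradient of the rank-constrained problem to zero at rate $O(1/\sqrt{NT})$, with no dependence on rank or dimension in the leading term. It also avoids spurious stationary points caused by rank deficiency. For the customary criterion, the squared gradient in the two factors, both S-DeCAF and unmodified DLoRA attain $O((NT)^{-1/4})$. We prove lower bounds for all randomized methods that keep the loss bounded. The first rate is optimal up to a constant and the second up to one logarithm.

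## 1 Introduction

Low-Rank Adaptation (LoRA) [2] fine-tunes a foundation model by adding a product $BA$ of two thin matrices to a frozen weight matrix. When the data are spread over a network without a server, agents can train such adapters by exchanging small messages with their neighbors. Saadati et al. [1] proved that decentralized SGD on the factors (DLoRA) makes the squared gradient of $J(A,B)=f(BA)$ decay as $O(1/\sqrt{NT})$. They also proposed DeCAF, which averages products and refactorizes them by TSVD.

Their theorem assumes that the factors produced by the algorithm stay bounded, and that gradients and heterogeneity are bounded too. Their DeCAF rate is argued for a recursion from which the truncation has been removed. Under smoothness and bounded variance alone, the best known rate is $T^{-1/4}$, for a single agent [5, 6], and we know of no lower bound. The criterion is also weak: the zero adapter has $\nabla J=0$ for every loss. This leads us to ask:

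*What are the optimal rates of decentralized LoRA under smoothness and bounded variance alone, and can they be attained for a criterion that the zero adapter does not satisfy automatically?*

**Contributions.**

1. S-DeCAF attains $O(1/\sqrt{NT})$ for a criterion that depends only on $BA$, with none of the three boundedness hypotheses (Theorem 1). If its factors do stay bounded, this gives the rate of [1] for $\nabla J$. Linear speedup begins after $\tilde O(N/(1-\rho))$ rounds instead of $O(N^3/(1-\rho)^4)$.
2. DLoRA itself converges at rate $O((NT)^{-1/4})$ without bounded factors (Theorem 2).
3. Both rates are optimal, the second up to a logarithm (Theorem 3). Thus the $1/\sqrt{T}$ rate for $\|\nabla J\|^2$ cannot survive the removal of all boundedness hypotheses, and the exponents in the $\epsilon^{-4}$ and $\epsilon^{-8}$ complexities of [5] are sharp.

**Table 1.** Leading terms. The tangent gradient $\mathcal S$ is defined in (1). Probability qualifications are given in the theorems.

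| Method | Agents | Criterion | Rate | Further hypotheses |
|---|---|---|---|---|
| Dec-LoRA [3] | $N$ | $\Vert\nabla J\Vert^2$ | $T^{-1/2}$ | bounded factors and gradients |
| DLoRA [1] | $N$ | $\Vert\nabla J\Vert^2$ | $(NT)^{-1/2}$ | bounded factors, gradients, heterogeneity |
| LoRA-NSGDM [5] | 1 | $\Vert\nabla J\Vert^2$ | $T^{-1/4}$ | none |
| LoRA-SGD [6] | 1 | $\Vert\nabla J\Vert^2$ | $T^{-1/2}$ | smooth sample losses, bounded sublevel sets |
| **S-DeCAF** | $N$ | $\mathcal S^2$ | $(NT)^{-1/2}$ | none |
| **S-DeCAF** | $N$ | $\Vert\nabla J\Vert^2$ | $(NT)^{-1/4}$ | none |
| **DLoRA** (Theorem 2) | $N$ | $\Vert\nabla J\Vert^2$ | $(NT)^{-1/4}$ | local losses bounded below |
| **Lower bound** | $N$ | $\mathcal S^2$ | $(NT)^{-1/2}$ | output has bounded loss |
| **Lower bound** | $N$ | $\Vert\nabla J\Vert^2$ | $(NT)^{-1/4}/\log(NT)$ | output has bounded loss |

## 2 Related Works

**Low-Rank Adaptation.** Mu and Klabjan [4] analyzed LoRA gradient descent without bounded factors and obtained $O(1/\log T)$. Wang, Liu and Lui [5], the closest work under our assumptions, reach $\|\nabla J\|\le\epsilon$ with $O(\epsilon^{-4})$ exact or $O(\epsilon^{-8})$ stochastic gradients. They obtain $O(\epsilon^{-6})$ under mean-square smoothness, which we do not assume. Shou and Lei [6] prove a high-probability $\tilde O(T^{-1/4})$ bound for single-agent LoRA-SGD, and attribute a fixed-confidence version to an anonymous manuscript. Theorem 2 extends that rate to networks by a similar localization argument. Tangent stationarity for LoRA is studied in [7], assuming that the factors stay uniformly nondegenerate.

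**Decentralized Learning.** Besides [1, 3], recent distributed analyses also assume bounded gradients [8] or bounded factors [9]. Chebyshev gossip [10] and its combination with minibatching [11] are standard. Rounding to a shared random grid, so that nearby inputs give identical outputs, is borrowed from derandomization and replicable learning [12].

**Optimization over Bounded-Rank Matrices.** One-sided descent directions appear in [13], and the difficulty caused by rank deficiency is explained in [14]. Olikier and Absil [15] overcome it with small SVDs in the deterministic, centralized setting. Enlarging a basis, taking a step and truncating is the pattern of rank-adaptive integrators [16], used for federated training in [17]. Our power-method lemma adapts ideas from streaming PCA [18], and Proposition 1 follows the rank-relaxation argument of [19]. Our lower bound embeds the hard functions of [20, 21]. The embedding, which has to withstand arbitrarily unbalanced factorizations, is the new part.

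## 3 Preliminaries and Problem Formulation

**LoRA.** The adapted weights are $W_0+\frac{\eta}{r}X$, where $X=BA$, $B\in\mathbb R^{d\times r}$, $A\in\mathbb R^{r\times k}$ and $r\le\min\{d,k\}$. We absorb $W_0$ and $\eta/r$ into the loss. The Frobenius or Euclidean norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\sigma_r(X)$ is the $r$-th singular value. The symbol $\lesssim$ hides absolute constants.

**Problem Formulation.** Agent $i$ has a loss $f^i:\mathbb R^{d\times k}\to\mathbb R$, and $f=\frac1N\sum_i f^i$. For $w=(A,B)$, put $J^i(w)=f^i(BA)$ and $J(w)=f(BA)$. Then
$$\nabla J(w)=\big(B^\top\nabla f(BA),\ \nabla f(BA)A^\top\big).$$
All agents start from the same $w_0$, with product $X_0$.

In one *round*, each agent may draw one stochastic gradient, multiply it by matrices with $O(r)$ columns, and exchange $O((d+k)r)$ numbers with its neighbors. One DLoRA iteration is one round. Such products are gradients of adapters of rank $O(r)$, so no $d\times k$ gradient needs to be formed.

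**Stationarity.** Let $P$ and $P'$ be the orthogonal projectors onto the column and row spaces of $X$. With $L$ the smoothness constant, define
$$\mathcal S(X)^2=\|P\nabla f(X)\|^2+\|\nabla f(X)P'\|^2,\qquad \mathcal R(X)=\big(\|\nabla f(X)\|_2-20L\sigma_r(X)\big)_+.\tag{1}$$
At rank $r$, $\mathcal S$ is within a factor $\sqrt2$ of the norm of the Riemannian gradient. The residual $\mathcal R$ detects unused rank. If $X$ has rank below $r$, as the zero adapter does, then $\mathcal R(X)=\|\nabla f(X)\|_2$.

For an SVD $X=U\Sigma V^\top$, the balanced factors $B=U\Sigma^{1/2}$ and $A=\Sigma^{1/2}V^\top$ satisfy
$$\|\nabla J(A,B)\|^2\le\|X\|_2\,\mathcal S(X)^2,\qquad \|A\|_2^2=\|B\|_2^2=\|X\|_2.\tag{2}$$

## 4 Main Results

All proofs are in Appendix A.

**Assumption 1.** Each $\nabla f^i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$. We fix $D>0$ with $f(X_0)-f^*\le D$.

**Assumption 2.** Samples are independent across agents and queries. At every $X$, agent $i$'s stochastic gradient is $\nabla f^i(X)+\xi$, where $\mathbb E\xi=0$ and
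$$\mathbb E\|U^\top\xi\|^2\le\zeta^2,\qquad \mathbb E\|\xi V\|^2\le\zeta^2$$
for all fixed $U,V$ with at most $r$ orthonormal columns.

This is weaker than the condition $\mathbb E\|\xi\|^2\le\zeta^2$ used in [5]. It is the scale-free counterpart of the bound on the variance of the factor gradient in [1]. Rescaling $(A,B)$ to $(tA,B/t)$ shows that the latter bound can hold for all factors only if the factor gradients are noiseless.

**Assumption 3.** The mixing matrix $\Pi=[\pi_{ij}]$ is symmetric, doubly stochastic and supported on the network, and $\|\Pi-\frac1N\mathbf 1\mathbf 1^\top\|_2\le\sqrt\rho$ for some $\rho\in(0,1)$.

**S-DeCAF.** Fix $0<\varepsilon\le\sqrt{LD}$ and $\delta\in(0,1)$. Put $n=d+k$ and $\kappa_0^2=\frac1N\sum_i\|\nabla f^i(X_0)\|^2$, and set
$$K=\Big\lceil \frac{LD}{\varepsilon^2}\Big\rceil,\quad m=\lceil4\log(8\sqrt n)\rceil,\quad b=\max\Big\{1,\Big\lceil\frac{\zeta^2}{Nm\varepsilon^2}\Big\rceil\Big\},\quad \nu=\frac{\varepsilon}{\sqrt n},$$
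$$\Gamma=\kappa_0+\frac{14LD}{\varepsilon}+2\zeta,\qquad q=\Big\lceil\frac1{\sqrt{1-\rho}}\log\frac{8rnNK(m+2)\Gamma}{\nu\delta}\Big\rceil.$$

TSVD is discontinuous, so agents with nearly equal inputs can obtain very different factors. We therefore make their inputs exactly equal, using a shared random seed.

The routine $\mathrm{Agree}$ takes from each agent an array $y^i$ with at most $4rn$ entries. It first applies $\mathsf T_q(\Pi/\sqrt\rho)/\mathsf T_q(1/\sqrt\rho)$ across agents, where $\mathsf T_q$ is the Chebyshev polynomial. This takes $q$ exchanges and leaves agent $i$ with an array $\tilde y^i$. The agent then returns $\theta\lfloor\tilde y^i/\theta+u\rfloor$, entrywise. Here $\theta=\nu/\sqrt{4rn}$, and $u$ is a fresh shared array of uniform $[0,1)$ variables.

**Lemma 1.** *Let $\bar y$ be the mean of the inputs and $y^\circ=\theta\lfloor\bar y/\theta+u\rfloor$. Then $\|y^\circ-\bar y\|\le\nu$. The probability that some agent does not return $y^\circ$ is at most*
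$$\frac{8rnN}{\nu}\,e^{-q\sqrt{1-\rho}}\Big(\frac1N\sum_i\|y^i\|^2\Big)^{1/2}.$$

Write $\mathcal M(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$, and let $\mathcal T_r$ denote rank-$r$ TSVD. Each occurrence of $\hat G^i(b')$ below is a fresh average of $b'$ stochastic gradients of $f^i$ at $X_t$. Bases and ties are chosen by a common deterministic rule.

> **Algorithm 1: S-DeCAF** (run by every agent $i$)
>
> For $t=0,\dots,K-1$, store $X_t=U\Sigma V^\top$, where $U,V$ have $r$ orthonormal columns.
>
> 1. Draw a shared uniform $z_0\in\{\pm n^{-1/2}\}^n$. For $j=1,\dots,m$, set $\omega_j=\mathrm{Agree}\big(\mathcal M(\hat G^i(b))z_{j-1}\big)$ and $z_j=\omega_j/\|\omega_j\|$. If $\omega_j=0$, set $z_j=z_{j-1}$.
> 2. Choose $j$ maximizing $\|\omega_j\|$. Let $u',u''$ consist of the first $d$ entries of $z_{j-1},z_j$.
> 3. Set $Z_1=\mathrm{Agree}\big(\hat G^i(mb)V\big)$.
> 4. Choose $Q$ with $\min\{d,2r+2\}$ orthonormal columns whose span contains the columns of $[U,Z_1,u',u'']$.
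> 5. Set $Z_2=\mathrm{Agree}\big(Q^\top\hat G^i(mb)\big)$.
> 6. Set $X_{t+1}=Q\,\mathcal T_r\big(Q^\top X_t-\frac1{2L}Z_2\big)$.
>
> Return $\hat X=X_t$ for a shared uniform $t\in\{0,\dots,K-1\}$, together with its balanced factors $\hat w$.

Line 6 needs only the SVD of a matrix with at most $2r+2$ rows. The truncation exactly minimizes a quadratic model of the loss over rank-$r$ matrices with columns in the span of $Q$. For this reason no truncation error enters the analysis.

**Theorem 1.** *Let Assumptions 1–3 hold. Algorithm 1 uses*
$$O\Big(\frac{LD\zeta^2}{N\varepsilon^4}+\frac{mLD}{\varepsilon^2}\Big)\ \text{samples per agent and}\quad O\Big(\frac{mqLD}{\varepsilon^2}\Big)\ \text{exchanges}.$$
*There is an event $\Omega$ of probability at least $1-\delta$ on which all agents hold identical factors throughout. With $\mathbb E_\Omega[\cdot]=\mathbb E[\mathbf 1_\Omega\,\cdot]$:*

*(a)* $\mathbb E_\Omega\,\mathcal S(\hat X)^2\le400\varepsilon^2$ *and* $\mathbb E_\Omega\,\mathcal R(\hat X)^2\le2\cdot10^4m^2\varepsilon^2$;

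*(b)* $\mathbb E_\Omega[f(\hat X)-f^*]\le24D$;

*(c)* $\big(\mathbb E_\Omega\|\nabla J(\hat w)\|\big)^2\le5600D\varepsilon+400\|X_0\|_2\,\varepsilon^2$.

**Corollary 1.** *Given $T$, let $\lambda=\log n\cdot\log\big(nNT\delta^{-1}(2+(\kappa_0+\zeta)/\sqrt{LD})\big)$. For a sufficiently large absolute constant $C$, put*
$$\varepsilon^2=C\left(\sqrt{\frac{LD\zeta^2}{NT}}+\frac{LD\lambda}{T\sqrt{1-\rho}}\right).$$
*If $\varepsilon^2\le LD$, then Algorithm 1 achieves (a)–(c) within $T$ rounds. If in addition its factors have singular values at most $c$, then $\mathbb E_\Omega\|\nabla J(\hat w)\|^2\le400c^2\varepsilon^2$.*

**Convergence rate.** The last statement gives the leading rate of [1] under the analogue of its bounded-factor hypothesis, with no bound on gradients or heterogeneity. The network term improves from $N/(T(1-\sqrt\rho)^2)$ to $\tilde O(1/(T\sqrt{1-\rho}))$. Heterogeneity enters only at the initial point, inside a logarithm. On $\Omega$, the model consensus interference defined in [1] is exactly zero.

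The next result shows what the pair $(\mathcal S,\mathcal R)$ certifies and how a larger rank helps. No such statement holds for $\nabla J$, because of the zero adapter.

**Proposition 1.** *Suppose that $\mu>0$ and $f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\frac\mu2\|Y-X\|^2$ for all $X,Y$ of rank at most $r$. Let $r^*\ge1$ satisfy $r\ge r^*(1+6400L^2/\mu^2)$. Then every $X$ of rank at most $r$ satisfies*
$$f(X)-\inf_{\operatorname{rank}Y\le r^*}f(Y)\le\frac1\mu\big(\mathcal S(X)+\sqrt{r^*}\,\mathcal R(X)\big)^2.$$

**DLoRA.** We now return to the recursion analyzed in [1],
$$w^i_{t+1}=\sum_j\pi_{ij}w^j_t-\alpha g^i_t,$$
where $g^i_t$ is a one-sample stochastic gradient of $J^i$ at $w^i_t$. Let $\bar w_t=\frac1N\sum_iw^i_t$. We use one more condition: for some finite $\kappa$,
$$\frac1N\sum_i\|\nabla f^i(X)\|^2\le2L(f(X)-f^*)+\kappa^2\quad\text{for all }X.\tag{3}$$
It follows from the bounded gradients assumed in [1]. It also holds whenever every $f^i$ is bounded below, since then $\|\nabla f^i\|^2\le2L(f^i-\inf f^i)$.

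**Theorem 2.** *Let Assumptions 1–3 and (3) hold, with $\zeta>0$, and let $\delta\in(0,1)$. Run DLoRA with*
$$\alpha=\Big(\frac{\delta^2N}{4\cdot10^6LD\zeta^2T^3}\Big)^{1/4}.$$
*For all sufficiently large $T$, specified by (9) below, there is an event $\Omega$ of probability at least $1-\delta$ on which $J(\bar w_t)-f^*\le12D/\delta$ for all $t\le T$, and*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E_\Omega\|\nabla J(\bar w_t)\|^2\le\frac{270D}{\sqrt\delta}\Big(\frac{LD\zeta^2}{NT}\Big)^{1/4}.$$

The restriction to an event is necessary: the unrestricted expectation can be infinite even for one agent [5].

**Lower bounds.** Any lower bound must rule out the answer $w=0$. We do so with a warm start whose norm does not depend on $T$, and with the mild requirement that the output loss not be much worse than the initial loss.

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $L,D>0$, $\zeta\ge0$ and $H\ge1$, and let $r,N,T$ be positive integers with $NT\ge\zeta^2/(LD)$. Put*
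$$\gamma^2=c_1\left(\sqrt{\frac{LD\zeta^2}{NT}}+\frac{LD}{NT}\right).$$
*There are dimensions $d=k$, a rank-one $X_0$ with $\|X_0\|\lesssim\sqrt{HD/L}$, and a random instance with identical local losses satisfying Assumptions 1 and 2, for which the following holds. Let any randomized algorithm observe $NT$ full stochastic gradients at arbitrary matrices and return factors $(A,B)$. With probability at least $3/4$, either $f(BA)>f(X_0)+HD$, or both*
$$\mathcal S(BA)^2\ge\frac{\gamma^2}2\qquad\text{and}\qquad\|\nabla J(A,B)\|^2\gtrsim\frac{D\gamma}{\log(2NT)}.$$

Take $\delta=0.1$ and $H=240$. By Theorem 1(b) with Markov's inequality, and by Theorem 2, both algorithms meet the loss requirement with probability at least $0.8$. Hence the leading term for $\mathcal S^2$ is optimal in all of $L,D,\zeta,N,T$. The leading term $D(LD\zeta^2/(NT))^{1/4}$ for $\|\nabla J\|^2$ is optimal up to one logarithm.

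For $N=1$, reaching $\|\nabla J\|\le\epsilon$ with bounded loss takes $\tilde\Omega(\epsilon^{-8})$ stochastic gradients, or $\tilde\Omega(\epsilon^{-4})$ exact ones. These match the exponents of [5].

**Limitations.** We report no experiments. S-DeCAF needs a shared seed and bounds on the problem constants, and it is analyzed for one adapted matrix. Theorem 3 concerns dimension-free rates, and its dimension grows with $T$. It does not cover the smaller class of problems with smooth sample losses. We do not prove optimality of the network term, and the logarithmic gap for $\nabla J$ remains open.

## 5 Conclusions and Broader Impact

Under smoothness and bounded variance, decentralized LoRA has two different optimal rates. The squared tangent gradient decays as $(NT)^{-1/2}$, as in unconstrained stochastic optimization. The squared factor gradient decays only as $(NT)^{-1/4}$, up to a logarithm, because approximate stationarity can force the adapter to grow. S-DeCAF attains both rates with messages of adapter size. Its guarantees hold for arbitrarily different local losses, which matters when data cannot be pooled. They do not by themselves provide privacy.

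## A Additional Analysis

### A.1 Proof for Lemma 1

Rounding changes each entry by at most $\theta$, so $\|y^\circ-\bar y\|\le\theta\sqrt{4rn}=\nu$.

Put $s=\sqrt{1-\rho}$. We have $|\mathsf T_q|\le1$ on $[-1,1]$, and
$$\mathsf T_q(1/\sqrt\rho)\ge\frac12\Big(\frac{1+s}{\sqrt\rho}\Big)^q=\frac12\Big(\frac{1+s}{1-s}\Big)^{q/2}\ge\frac12e^{qs}.$$
The gossip step preserves the mean, so $\sum_i\|\tilde y^i-\bar y\|^2\le4e^{-2qs}\sum_i\|y^i\|^2$.

For scalars $a,a'$ and uniform $u$, the probability that $\lfloor a+u\rfloor\ne\lfloor a'+u\rfloor$ is at most $|a-a'|$. A union bound over agents and entries, followed by Cauchy–Schwarz, bounds the failure probability by
$$\theta^{-1}\sqrt{4rnN}\Big(\sum_i\|\tilde y^i-\bar y\|^2\Big)^{1/2}.$$
Substituting $\theta$ gives the claim. ∎

### A.2 Proof for Theorem 1

We first analyze the *ideal run*, in which every call to Agree returns $y^\circ$ to all agents. No conditioning is involved, so fresh samples remain independent of the past. We couple this run to the actual one at the end.

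Fix an iteration. Write $X=X_t$, $G=\nabla f(X)$, $\Delta_t=X_{t+1}-X_t$, and
$$E_1=Z_1-GV,\qquad E_2=Z_2-Q^\top G.$$
The columns of $Q$ split into at most four groups of at most $r$. Since $\zeta^2/(Nmb)\le\varepsilon^2$ and $2\nu^2\le\varepsilon^2$, Assumption 2 and Lemma 1 give
$$\mathbb E\|E_1\|^2\le3\varepsilon^2,\qquad\mathbb E\|E_2\|^2\le9\varepsilon^2.\tag{4}$$
Let $\mathcal C=\{QZ:\operatorname{rank}Z\le r\}$. This set contains $X$. Define
$$\Psi_t=\max_{Y\in\mathcal C}\big\{\langle G,X-Y\rangle-2L\|Y-X\|^2\big\}\ge0.$$

**Lemma 2.** *At every iteration of the ideal run,*
$$f(X_{t+1})\le f(X_t)-\Psi_t-\frac L4\|\Delta_t\|^2+\frac5{4L}\|E_2\|^2,\tag{5}$$
$$\mathcal S(X_t)^2\le16L\Psi_t+\|E_1\|^2.\tag{6}$$
*If $\|Q^\top G\|_2\ge\|G\|_2/2$, then also $\mathcal R(X_t)^2\le128L\Psi_t$.*

*Proof.* By the Eckart–Young theorem, $X_{t+1}$ minimizes $\langle QZ_2,Y-X\rangle+L\|Y-X\|^2$ over $\mathcal C$. For $Y\in\mathcal C$ we have $\langle QZ_2,Y-X\rangle=\langle G+QE_2,Y-X\rangle$. Smoothness and Young's inequality therefore give, for every $Y\in\mathcal C$,
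$$\begin{aligned}f(X_{t+1})-f(X)&\le\langle QZ_2,\Delta_t\rangle+\tfrac{3L}4\|\Delta_t\|^2+\tfrac1L\|E_2\|^2\\&\le\langle QZ_2,Y-X\rangle+L\|Y-X\|^2-\tfrac L4\|\Delta_t\|^2+\tfrac1L\|E_2\|^2\\&\le\langle G,Y-X\rangle+2L\|Y-X\|^2-\tfrac L4\|\Delta_t\|^2+\tfrac5{4L}\|E_2\|^2.\end{aligned}$$
This proves (5).

The matrices $X-\frac1{4L}UU^\top G$ and $X-\frac1{4L}Z_1V^\top$ both lie in $\mathcal C$. Inserting them in the definition of $\Psi_t$ gives
$$8L\Psi_t\ge\|U^\top G\|^2,\qquad8L\Psi_t\ge2\langle GV,Z_1\rangle-\|Z_1\|^2=\|GV\|^2-\|E_1\|^2.$$
Their sum proves (6).

Finally, let $g=\|Q^\top G\|_2$. Choose unit vectors $u\in\operatorname{span}Q$ and $v$ with $u^\top Gv=g$. Let $\sigma_ru_rv_r^\top$ be the last term of the stored SVD of $X$, possibly zero. The matrix $X-\sigma_ru_rv_r^\top-\frac g{8L}uv^\top$ lies in $\mathcal C$, so
$$\Psi_t\ge\frac{g^2}{16L}-\sigma_r\|U^\top G\|-4L\sigma_r^2.$$
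Moreover, $\sigma_r\|U^\top G\|\le\|U^\top G\|^2/(8L)+2L\sigma_r^2\le\Psi_t+2L\sigma_r^2$. Thus $g^2\le32L\Psi_t+96L^2\sigma_r^2$. If $\|G\|_2\le2g$, it follows that $\|G\|_2\le\sqrt{128L\Psi_t}+20L\sigma_r$. ∎

**Lemma 3.** *Condition on the history before iteration $t$. If $s:=\|G\|_2\ge100m\varepsilon$, then $\|Q^\top G\|_2\ge s/2$ with probability at least $1/10$.*

*Proof.* Put $M=\mathcal M(G)$. Line 1 has the form $\omega_j=M_jz_{j-1}+e_j$, with $\|e_j\|\le\nu$. The symmetric matrices $M_j$ have mean $M$ and are independent of each other and of $z_0$. By Assumption 2, for fixed $z$,
$$\mathbb E\|(M_j-M)z\|^2\le\tau^2\|z\|^2,\qquad\tau^2=\frac{\zeta^2}{Nb}\le m\varepsilon^2.$$
Hence $m\tau^2\le10^{-4}s^2$. Note also that $m\ge10$ and $(3/4)^m<1/(8\sqrt n)$.

Let $p_m$ be a unit vector with $Mp_m=sp_m$, and define $p_{j-1}=M_jp_j$. Independence gives
$$\mathbb Ep_j=s^{m-j}p_m,\qquad\mathbb E\|p_j\|^2\le(s^2+\tau^2)^{m-j}\le(1+2\cdot10^{-4})s^{2(m-j)}.$$
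In particular, $W=\sum_{j=1}^m(3s/4)^{j-1}\|p_j\|$ has $\mathbb EW\le8s^{m-1}$. Consider four events.

- $|\langle p_0,z_0\rangle|\ge\|p_0\|/(2\sqrt n)$. This has probability at least $3/16$ by the Paley–Zygmund inequality, because the fourth moment of a Rademacher sum is at most three times its squared variance.
- $\|p_0\|\ge s^m/2$. By Chebyshev's inequality, this fails with probability at most $0.0008$.
- $\nu W\le s^m/(8\sqrt n)$. By Markov's inequality, this fails with probability at most $64\varepsilon/s\le0.064$.
- $\|(M_j-M)z_{j-1}\|\le s/8$ for all $j$. Since $z_{j-1}$ is independent of $M_j$, this fails with probability at most $64m\tau^2/s^2\le0.0064$.

All four hold with probability greater than $1/10$. Assume that they do. By symmetry of $M_j$,
$$\langle p_{j-1},z_{j-1}\rangle=\|\omega_j\|\langle p_j,z_j\rangle-\langle p_j,e_j\rangle.$$
If every $\|\omega_j\|$ were at most $3s/4$, iterating this identity would give
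$$\frac{s^m}{4\sqrt n}\le|\langle p_0,z_0\rangle|\le(3s/4)^m+\nu W<\frac{s^m}{4\sqrt n},$$
a contradiction. So the index $j$ chosen in line 2 satisfies
$$z_j^\top Mz_{j-1}\ge\|\omega_j\|-s/8-\nu\ge s/2.$$
The first blocks of $z_{j-1}$ and $z_j$ lie in the span of $Q$. The left side therefore equals $z_j^\top\mathcal M(QQ^\top G)z_{j-1}$, which is at most $\|Q^\top G\|_2$. ∎

**Bounds for the ideal run.** Sum (5), and use (4) and $K\varepsilon^2\le2LD$. For every $t\le K$,
$$\mathbb E[f(X_t)-f^*]+\sum_{j<t}\mathbb E\Big[\Psi_j+\frac L4\|\Delta_j\|^2\Big]\le D+\frac{45K\varepsilon^2}{4L}\le24D.\tag{7}$$
This gives (b), and also $\frac1K\sum_{t<K}L\,\mathbb E\Psi_t\le24\varepsilon^2$. By (4) and (6), $\mathbb E\mathcal S(\hat X)^2\le387\varepsilon^2$.

If $\|G\|_2<100m\varepsilon$, then $\mathcal R(X_t)<100m\varepsilon$. Otherwise Lemmas 2 and 3 give $\mathcal R(X_t)^2\le1280L\,\mathbb E[\Psi_t\mid\text{history}]$. Therefore
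$$\mathbb E\mathcal R(\hat X)^2\le(10^4m^2+30720)\varepsilon^2,$$
which completes (a).

By Cauchy–Schwarz and (7),
$$\mathbb E\|X_t-X_0\|^2\le\frac{96KD}L\le\Big(\frac{14D}\varepsilon\Big)^2.\tag{8}$$
By (2), $(\mathbb E\|\nabla J(\hat w)\|)^2\le\mathbb E\|\hat X\|_2\cdot\mathbb E\mathcal S(\hat X)^2$. Together with (8), this gives (c).

**Coupling.** Drive the actual and ideal runs with the same randomness. Let $\Omega$ be the event that each of the $K(m+2)$ calls to Agree, applied to the ideal run's inputs, returns $y^\circ$ to every agent. On $\Omega$, the two runs coincide by induction.

By smoothness, Assumption 2 and (8), the inputs of each ideal call satisfy
$$\mathbb E\Big(\frac1N\sum_i\|y^i\|^2\Big)^{1/2}\le\kappa_0+L\,\mathbb E\|X_t-X_0\|+2\zeta\le\Gamma.$$
Lemma 1, a union bound and the choice of $q$ give $\Pr(\Omega^c)\le\delta$. All quantities in (a)–(c) are nonnegative, so the ideal bounds imply the stated ones.

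Finally, each agent uses $3Kmb$ samples and $K(m+2)q$ exchanges. ∎

### A.3 Proof for Corollary 1

We have $\varepsilon^2\ge LD/T$, so $K\le T$ and $mq\lesssim\lambda/\sqrt{1-\rho}$. The number of rounds is at most
$$3Kmb+K(m+2)q\lesssim\frac{LD\zeta^2}{N\varepsilon^4}+\frac{LD\lambda}{\varepsilon^2\sqrt{1-\rho}}\le\frac T{C^2}+\frac TC.$$
So the number of rounds is at most $T$ when $C$ is large. The last claim follows from (2) and Theorem 1(a). ∎

### A.4 Proof for Proposition 1

Fix $Y$ of rank at most $r^*$. Put $G=\nabla f(X)$, $e=\|X-Y\|$ and $G_\perp=(I-P)G(I-P')$. Then $\|G-G_\perp\|\le\mathcal S(X)$. The matrix $(I-P)(X-Y)(I-P')$ has rank at most $r^*$ and norm at most $e$. Hence
$$\langle G,X-Y\rangle\le\big(\mathcal S(X)+\sqrt{r^*}\|G\|_2\big)e.$$
The Eckart–Young theorem gives $e^2\ge(r-r^*)\sigma_r(X)^2$. By the condition on $r$,
$$\sqrt{r^*}\|G\|_2\le\sqrt{r^*}\,\mathcal R(X)+\mu e/4.$$
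Thus $f(X)-f(Y)\le(\mathcal S(X)+\sqrt{r^*}\mathcal R(X))e-\mu e^2/4$. Maximizing over $e$ proves the claim. ∎

### A.5 Proof for Theorem 2

Define
$$R^2=\frac{1000\alpha TD}\delta,\quad\Lambda=8LR^2,\quad D'=\frac{12D}\delta,\quad\Xi^*=\frac{4\alpha^2R^2\big(\zeta+\sqrt{2LD'+\kappa^2}\big)^2}{(1-\sqrt\rho)^2}.$$
The choice of $\alpha$ means that $4L\alpha^2T\zeta^2R^4/N=D$. We require
$$\begin{gathered}R\ge3\|w_0\|,\qquad LR^2\ge2\max_i\|\nabla f^i(0)\|,\qquad LR^4\ge18D/\delta,\\ \alpha\Lambda\le\frac{1-\sqrt\rho}2,\qquad\alpha T\Lambda^2\Xi^*\le2D,\qquad\frac{9NT\Xi^*}{R^2}\le\frac\delta4.\end{gathered}\tag{9}$$
As a function of $T$, $R^2$ is proportional to $T^{1/4}$, and each left side in the second line is proportional to $T^{-1/2}$. So (9) holds for all large $T$.

**Local smoothness.** On the ball $\|w\|\le R'$, with $R'\ge R$, we have $\|BA\|\le R'^2/2$ and hence $\|\nabla f^i(BA)\|\le LR'^2$. The map $w\mapsto BA$ is $R'$-Lipschitz there. The expression $(B^\top G,GA^\top)$ is bilinear in $(w,G)$, with norm at most $\|w\|\|G\|$. It follows that $\nabla J^i$ is $2LR'^2$-Lipschitz on this ball.

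In particular, $\nabla J^i$ is $\Lambda$-Lipschitz on the ball of radius $2R$. On the ball of radius $R$, we have $\|\nabla J\|\le LR^3$, and the variance of $g^i_t$ is at most $\zeta^2R^2$.

**Stopping.** Let $\Xi_t=\frac1N\sum_i\|w^i_t-\bar w_t\|^2$. Let $\tau$ be the first time at which one of the following occurs:

(i) $J(\bar w_t)-f^*>D'$;  (ii) $\|\bar w_t-w_0\|>R/3$;  (iii) $N\Xi_t>R^2/9$.

For $t<\tau$, all $w^i_t$ lie in the ball of radius $R$. For the analysis, replace all gradients by zero from time $\tau$ onward. This freezes $\bar w_t$ and changes nothing on $\Omega=\{\tau>T\}$.

**Consensus.** Split $g^i_t$ into its noise, $\nabla J^i(w^i_t)-\nabla J^i(\bar w_t)$, and $\nabla J^i(\bar w_t)$. Minkowski's inequality and (3) give
$$\sqrt{\mathbb E\Xi_{t+1}}\le(\sqrt\rho+\alpha\Lambda)\sqrt{\mathbb E\Xi_t}+\alpha R\big(\zeta+\sqrt{2LD'+\kappa^2}\big).$$
Since $\Xi_0=0$, (9) implies $\mathbb E\Xi_t\le\Xi^*$ for all $t$.

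**Descent.** A single noisy step may leave the ball, so we work with the capped loss $\tilde J=\min\{J-f^*,D'\}$. For $t<\tau$ and every $\Delta$,
$$\tilde J(\bar w_t+\Delta)\le\tilde J(\bar w_t)+\langle\nabla J(\bar w_t),\Delta\rangle+\frac\Lambda2\|\Delta\|^2.$$
For $\|\Delta\|\le R$, this follows from local smoothness. For $\|\Delta\|>R$, the right side is at least $3LR^4\ge D'$.

Apply it with $\Delta=-\frac\alpha N\sum_ig^i_t$. Put $h_t=\frac1N\sum_i\nabla J^i(w^i_t)$. Then
$$2\langle\nabla J(\bar w_t),h_t\rangle\ge\|\nabla J(\bar w_t)\|^2+\|h_t\|^2-\Lambda^2\Xi_t,$$
and the averaged noise has variance at most $\zeta^2R^2/N$. Taking expectations, using $\alpha\Lambda\le1/2$ and summing gives
$$\begin{aligned}&\mathbb E\tilde J(\bar w_T)+\mathbb E\sum_{t<\tau\wedge T}\Big(\frac\alpha2\|\nabla J(\bar w_t)\|^2+\frac\alpha4\|h_t\|^2\Big)\\&\qquad\le D+\frac{\alpha T\Lambda^2\Xi^*}2+\frac{4L\alpha^2T\zeta^2R^4}N\le3D.\end{aligned}\tag{10}$$

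**Exit probability.** By (10), stopping by time $T$ through (i) has probability at most $3D/D'=\delta/4$.

For (ii), separate the displacement into its drift and a martingale. By (10),
$$\mathbb E\|\bar w_T-w_0\|^2\le2\alpha^2T\,\mathbb E\sum_{t<\tau\wedge T}\|h_t\|^2+\frac{2\alpha^2T\zeta^2R^2}N\le24\alpha TD+\frac D{2LR^2}.$$
Markov's inequality and (9) bound the probability of stopping through (ii) by $0.216\delta+\delta/4$.

Stopping through (iii) has probability at most $9NT\Xi^*/R^2\le\delta/4$. Altogether, $\Pr(\Omega)\ge1-\delta$.

Finally, (10) bounds the average in the theorem by $6D/(\alpha T)$. Substituting $\alpha$ completes the proof. ∎

### A.6 Proof for Theorem 3

We use the following construction from [21, Lemmas 2–3 and Section 4]. Its noiseless case is due to [20].

**Known result.** *There is an absolute constant $\ell\ge1$ with the following property. For every integer $n_0\ge1$ and $p\in(0,1]$, in all sufficiently large dimensions $d'$, there is a random function*
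$$\hat F(y)=F_{n_0}(O^\top\varrho(y))+\tfrac1{10}\|y\|^2.$$
*Here $O$ is a random matrix with orthonormal columns, $\varrho$ is a fixed map with $\varrho(0)=0$, and $F_{n_0}(0)-\inf F_{n_0}\le12n_0$. The function $\hat F$ is $\ell$-smooth and has an unbiased gradient oracle of variance at most $23^2(1-p)/p$. For every randomized algorithm, with probability at least $3/4$, each of its first $(n_0-\log8)/(2p)$ queries satisfies $\|\nabla\hat F\|\ge1/2$.*

**Rescaling.** Take
$$n_0=\Big\lfloor\frac{LD}{192\ell\gamma^2}\Big\rfloor,\qquad\frac1p=1+\frac{\zeta^2}{8\cdot23^2\gamma^2},\qquad h(y)=\frac{4\ell\gamma^2}L\Big(\hat F\Big(\frac{Ly}{2\ell\gamma}\Big)-\hat F(0)\Big).$$
Then $h$ is $L$-smooth, $h(0)=0$, its oracle has variance at most $\zeta^2/2$, and
$$h(y)\ge-\frac D4+\frac L{10\ell}\|y\|^2.\tag{11}$$
Since $\gamma^2\le2c_1LD$, for small $c_1$ we have
$$\frac{n_0-\log8}{2p}\gtrsim\frac{LD}{\gamma^2}+\frac{LD\zeta^2}{\gamma^4}\ge NT\min\Big\{\frac1{2c_1},\frac1{4c_1^2}\Big\}.$$
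Choose $c_1$ so that the left side is at least $4NT$. Then, with probability at least $3/4$, the first $4NT$ queries of any algorithm satisfy $\|\nabla h\|\ge\gamma$.

**The instance.** Let $d=k=d'+1\ge r$, and define
$$X=\begin{pmatrix}x&z^\top\\y&*\end{pmatrix},\qquad f^i(X)=f(X)=\phi(x)+h(y)+h(z).$$
The scalar function $\phi$ slopes gently downward over a long interval. Put
$$x_1=\sqrt{\frac{40\ell(H+1)D}L},\quad x_0=2x_1,\quad R=x_0+\frac D\gamma,\quad a=\frac D{2(1+\log(R/x_0))}.$$
Define $\phi$ by $\phi(x_0)=0$ and
$$-\phi'(x)=\frac L2(x_0-x)_++a\cdot\begin{cases}1/x_1,&x\le x_1,\\1/x,&x_1\le x\le R,\\R/x^2,&x\ge R.\end{cases}$$
The Lipschitz constant of $\phi'$ is at most $L/2+2a/x_1^2\le L$, and $\inf\phi=-a(1+\log(R/x_0))=-D/2$.

Let $X_0=x_0e_1e_1^\top$. The three summands of $f$ use disjoint entries, so $f$ is $L$-smooth. Also $f(X_0)=0$ and $f^*\ge-D$. Two independent calls to the oracle for $h$ give an oracle for $f$ with total variance at most $\zeta^2$. Assumptions 1 and 2 therefore hold.

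An algorithm for $f$ induces an algorithm for $h$. We append the blocks $y,z$ of its output $X=BA$ as two last queries, for a total of $2NT+2\le4NT$. So, with probability at least $3/4$,
$$\|\nabla h(y)\|\ge\gamma\quad\text{and}\quad\|\nabla h(z)\|\ge\gamma.\tag{12}$$
Assume (12) and $f(X)\le HD$. The rest of the proof is deterministic.

**Location of the output.** By (11) and $\phi\ge-D/2$, we have $\frac L{10\ell}\|z\|^2\le(H+1)D$, so $\|z\|\le x_1$. If $x\le x_1$, then $\phi(x)\ge Lx_1^2/4\ge(H+1)D$, which gives $f(X)>HD$. Consequently,
$$x>x_1\ge\|z\|.\tag{13}$$

**The tangent gradient.** The vector $v=X^\top e_1=(x,z)$ lies in the row space of $X$. We have
$$G=\nabla f(X)=\begin{pmatrix}\phi'(x)&\nabla h(z)^\top\\\nabla h(y)&0\end{pmatrix},\qquad Gv=\begin{pmatrix}x\phi'(x)+\langle z,\nabla h(z)\rangle\\x\nabla h(y)\end{pmatrix}.$$
Thus $\|Gv\|\ge x\gamma$. By (13), $\mathcal S(X)\ge\|Gv\|/\|v\|\ge\gamma/\sqrt2$.

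**The factor gradient.** Let $\beta=B^\top e_1$. Then $A^\top\beta=v$, so $\beta\ne0$ and $\|GA^\top\|\ge\|Gv\|/\|\beta\|$. The last $d'$ columns of $B^\top G$ form the matrix $\beta\nabla h(z)^\top$, so $\|B^\top G\|\ge\|\beta\|\|\nabla h(z)\|$. Multiplying these two bounds eliminates the choice of factorization:
$$\|\nabla J(A,B)\|^2\ge2\|GA^\top\|\,\|B^\top G\|\ge2\|Gv\|\,\|\nabla h(z)\|.\tag{14}$$
There are three cases.

1. If $x\ge R$, the right side of (14) is at least $2R\gamma^2\ge2D\gamma\ge a\gamma$.
2. If $x<R$ and $|\langle z,\nabla h(z)\rangle|\le a/2$, then $x\phi'(x)\le-a$ gives $\|Gv\|\ge a/2$. The right side is at least $a\gamma$.
3. If $|\langle z,\nabla h(z)\rangle|>a/2$, then (13) gives $\|\nabla h(z)\|\ge a/(2x)$. Since $\|Gv\|\ge x\gamma$, the right side is again at least $a\gamma$.

Finally, $R/x_0\le1+\sqrt{LD}/\gamma\le1+\sqrt{NT/c_1}$. Hence $a\gtrsim D/\log(2NT)$, which proves the theorem. ∎
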